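\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6in,9in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\title{Learning Smoothed Decision Trees over Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does randomness in the target make learning easier when nothing is assumed about the example distribution? We show that for decision trees a very small amount is enough. An adversary chooses a depth-$k$ tree on $n$ variables, the real values at its leaves, and the example distribution. Each leaf value is then slightly perturbed at random. The learner receives only random examples with binary labels.

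For $k=O(\log n)$, with inverse-polynomial perturbation and error, we give a learner that runs in time $n^{O(\log^{2/3}n)}$. For every $k$, with perturbation and error $2^{-O(k)}$, we obtain time $\poly(n)\,2^{O(k^3)}$. Both results hold for sums of trees and in an agnostic form. Assuming exponential hardness of LWE, neither running time is possible without the perturbation (Vardi, 2026). In particular, under that assumption, Boolean decision trees become easier to learn when each leaf is given its own random noise rate below $n^{-100}$.

Our main tool is a convex procedure for selecting features. The derivative of its residual certifies that it captures the hidden nodes of the tree, and its output reveals little enough about the target that it can be applied repeatedly.
\end{abstract}

\section{Introduction}

Karchmer \cite{Kar24}, following \cite{BFKL93,Nan21}, studied PAC-learning with a random target and an arbitrary example distribution. His applications to DNFs, polytopes and depth-2 majority circuits concern targets built from a random sublist of a fixed list of polynomially many gates. His learner is also allowed to sample the target distribution. He asked which other natural target distributions can be learned.

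Decision trees of depth $k=O(\log n)$ belong to all three classes. They are a natural test case, since their terms are hidden among $n^{\Theta(k)}$ candidates. The best known distribution-free running time is $n^{O(k)}$ \cite{EH89}. Vardi \cite{Var26} recently proved that time $n^{o(\log n/(\log\log n)^2)}$ is impossible at depth $\log n$, assuming exponential hardness of Learning with Errors (LWE). The faster average-case and smoothed algorithms of \cite{JS05,KT08,KST09} need product distributions. This leaves the following question.

\begin{quote}
\textbf{Question 1.} Suppose that the tree, its leaf values and the example distribution are all adversarial. Does a slight random perturbation of the leaf values allow learning in time $n^{o(k)}$?
\end{quote}

The obstacle is the one that motivated the model of \cite{Kar24}. A perturbed target correlates with every node of its tree, so a learner can get started. But once the learner reweights the examples, or subtracts what it has learned, the remaining problem depends on the perturbation. The correlations that it needs next may have been cancelled. The model of \cite{Kar24} avoids this issue by requiring success even on distributions that depend on the target. We instead control how much the learner's own choices reveal about the target.

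\subsection{Our Contributions}

We answer Question 1 positively.
\begin{itemize}
\item In Section~\ref{sec:select}, we introduce the feature selection procedure.
\item In Section~\ref{sec:main}, we prove our main theorem, which applies to any target distribution that has some randomness along each prefix of the relevant features.
\item In Section~\ref{sec:apps}, we apply it to trees, sums of trees and staircase polynomials.
\item In Section~\ref{sec:hard}, we show that an $n^{\Omega(k)}$ statistical query lower bound holds if the example distribution is chosen after the perturbation.
\end{itemize}

\subsubsection{Smoothed Decision Trees}

We use probabilistic concepts \cite{KS94}. A target is a function $f:\{0,1\}^n\to[-1,1]$. The oracle $\EX(f,\rho)$ returns $(x,y)$, where $x\sim\rho$, $y\in\{-1,1\}$ and $\E[y\mid x]=f(x)$. Labels in $[-1,1]$ reduce to this case by randomized rounding. We write $\|g\|_\rho^2=\E_{x\sim\rho}\,g(x)^2$. Throughout, $\varepsilon,\eta\in(0,1/2]$.

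\begin{definition}[Smoothed forest]\label{def:forest}
Fix any collection of decision trees of depth at most $k$, with $s$ leaves in total. Let $\mathbf 1_a$ be the indicator that an input reaches leaf $a$. Fix a function $f_0$ and, for each leaf, an interval $I_a\subseteq[-1,1]$ of length at least $\sigma$. The associated \emph{$\sigma$-smoothed forest} is the random function
\[
f=f_0+\sum_a\theta_a\mathbf 1_a,
\]
where the $\theta_a$ are independent and uniform on $I_a$. We require that $|f|\le1$ always. Let
\[
\mathrm{opt}_\rho(f)=\min_{c\in[-1,1]^s}\Big\|f-\sum_a c_a\mathbf 1_a\Big\|_\rho^2 .
\]
\end{definition}

The basic case is a single tree with $f_0=0$, for which $\mathrm{opt}_\rho(f)=0$. The term $f_0$ allows arbitrary misspecification. The learner knows only the numerical parameters and has no sampler for the target distribution.

\begin{theorem}\label{thm:trees}
For each integer $1\le T\le k$, there is an algorithm with running time
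\[
n^{O(\lceil k/T\rceil)}\cdot\Big(\frac{ks}{\sigma\varepsilon\eta}\Big)^{O(T^2)}
\]
and the following guarantee. For every $\sigma$-smoothed forest and every distribution $\rho$, given $\EX(f,\rho)$ it outputs $h$ such that
\[
\|h-f\|_\rho^2\le\mathrm{opt}_\rho(f)+\varepsilon
\]
with probability at least $1-\eta$ over $f$, the examples and its coins. In particular:
\begin{enumerate}
\item If $k=O(\log n)$ and $s,\sigma^{-1},\varepsilon^{-1},\eta^{-1}\le\poly(n)$, time $n^{O(\log^{2/3}n)}$ suffices.
\item If $s,\sigma^{-1},\varepsilon^{-1},\eta^{-1}\le2^{O(k)}$, time $\poly(n)\,2^{O(k^3)}$ suffices.
\end{enumerate}
\end{theorem}

To our knowledge, this is the first $n^{o(k)}$ algorithm for decision trees with random or perturbed leaf values that restricts neither the tree nor the example distribution.

\subsubsection{Label Noise Can Make Learning Easier}

Let $g$ be any Boolean decision tree. In the \emph{$\sigma$-leaf-noise} model, each leaf receives an independent noise rate, uniform on $[0,\sigma]$ and drawn once. An example $x\sim\rho$ is labelled $g(x)$, and the label is flipped at the rate of the leaf that $x$ reaches. The goal is the usual PAC goal for the original tree, namely $\Pr_{x\sim\rho}[h(x)\ne g(x)]\le\varepsilon$.

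\begin{theorem}\label{thm:noise}
Fix error $1/10$ and failure probability $1/20$. With $\sigma$-leaf-noise, the following hold over every distribution.
\begin{enumerate}
\item Trees of depth $k=\lfloor\log^{1/3}n\rfloor$ are learnable in polynomial time when $\sigma=2^{-k}$.
\item Trees of depth $\lfloor\log n\rfloor$ are learnable in time $n^{O(q^{1/3}\log^{2/3}n)}$ when $\sigma=n^{-q}$ and $1\le q\le\log n$.
\end{enumerate}
Under the LWE assumption of Theorem~\ref{thm:vardi}, the first class is not learnable in polynomial time without noise, and the second problem cannot be solved in time $n^{o(\min\{q,\ \log n/(\log\log n)^2\})}$.
\end{theorem}

Thus every noise level $n^{-o(\log n)}$ gives time $n^{o(\log n)}$. This range cannot be extended without an $n^{o(\log n)}$ algorithm for the worst case, because such a learner never observes noise of level $n^{-\Omega(\log n)}$.

\subsubsection{Main Theorem}

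Only one property of smoothed trees is used. Let $\TV$ denote total variation distance. A \emph{dictionary} $\cU$ is a list of $m$ functions $\{0,1\}^n\to\{-1,0,1\}$, each computable in time $\poly(n)$.

\begin{definition}[Spread and accessibility]
Let $\mu$ be a distribution over targets, and let $f\sim\mu$. We say that $\mu$ is \emph{$L$-spread along $v$} if
\[
\TV(f,\ f+\gamma v)\le L\gamma\qquad\text{for all }\gamma>0,
\]
where both arguments are random real functions on $\{0,1\}^n$. A product $v=u_1\cdots u_T$ of dictionary elements is \emph{$(T,L)$-accessible} if $\mu$ is $L$-spread along $u_1\cdots u_t$ for every $1\le t\le T$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an algorithm that takes $\cU$, positive integers $T,L,s$, and $\varepsilon,\eta$, runs in time
\[
\poly(n,m)\cdot\big(sLT/(\varepsilon\eta)\big)^{O(T^2)},
\]
and has the following guarantee. Fix any $\mu$, any $(T,L)$-accessible functions $v_1,\dots,v_s$, and any $\rho$. With probability at least $1-\eta$ over $f\sim\mu$, the examples from $\EX(f,\rho)$ and its coins, it outputs $h$ with
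\[
\|h-f\|_\rho^2\le\min_{c\in[-1,1]^s}\Big\|\sum_jc_jv_j-f\Big\|_\rho^2+\varepsilon .
\]
\end{theorem}

Regression on all products takes time $m^{O(T)}$. In Theorem~\ref{thm:main}, the exponent of $m$ is an absolute constant.

\subsection{Proof Overview of Theorem~\ref{thm:main}}

Over an arbitrary distribution, many variables may imitate a relevant one, so we do not try to identify the nodes of the tree. We maintain a linear space $W$ that nearly contains the true prefixes of the current length. Each true prefix $v$ of the next length is then close to some vector $a$ in one of the $m$ spaces $uW$, $u\in\cU$. We want to keep only a few of these spaces, in such a way that their sum is still close to $v$.

\paragraph{One round.} We fit $f$ by a smooth convex program. Its residual $r(f)$ has a small projection onto every $uW$, so $\ip{r(f)}{a}$ is small for \emph{every} $f$. Now move $f$ in the direction $v$. A function confined to a short interval has a small derivative on average. Since $f$ is random along $v$, the derivative $\ip{a}{Jv}$ is therefore small in expectation, where $J$ is the Jacobian of $r$. Since $a$ is close to $v$, so is $\ip{v}{Jv}$.

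The program also assigns a probability to each space $uW$. We show that if we sample spaces with these probabilities, the expected squared distance from $v$ to their sum is at most $\ip{v}{Jv}$. The number of samples depends only polylogarithmically on $m$.

\paragraph{Many rounds.} In the next round, $W$ depends on $f$. We need $f$ to remain random along the next prefixes even given $W$. The Hessian of the program bounds the Fisher information of the sampled indices, and this shows that a round increases the spread parameter by a factor that does not depend on the round. So round $t$ works at precision $B^{-O(t)}$ and multiplies the dimension by $B^{O(t)}$, where $B$ is polynomial in the parameters. The final dimension is $B^{O(T^2)}$.

\subsection{Discussion}

\subsubsection{Related Models}

We fix $\rho$ before drawing $f$, as in heuristic PAC-learning \cite{Nan21}. The distributional PAC model of \cite{Kar24} asks that most targets be learnable over all $\rho$ at once. Theorem~\ref{thm:sq} gives evidence that Theorem~\ref{thm:trees} fails with that order of quantifiers. It is in the spirit of the lower bounds of Angluin et al.\ \cite{AEKR10} for random trees and DNFs. Our proofs use no result of \cite{Kar24}.

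\subsubsection{Other Related Work}

The closest work on trees is \cite{KT08,KST09}, which obtains polynomial time by perturbing a product example distribution. Chandrasekaran and Klivans \cite{CK25} extend this approach, for juntas, to Markov random fields. Random trees are learnable in polynomial time over the uniform distribution \cite{JS05}. These algorithms are faster than ours on the distributions that they cover. Perturbed coefficients were used in \cite{KSDK14} to learn sparse polynomials from uniform examples. Learning a monomial through its prefixes is the idea behind the greedy algorithm of \cite{KST09} and the staircase property of \cite{ABB21}.

Several ingredients of our proof come from elsewhere. The convex program is a form of multiple kernel learning, and hierarchical selection of product kernels appears in \cite{Bac08}. The link between the Jacobian of a sparse fit and its active features is known from work on the degrees of freedom of the lasso \cite{TT12}, which uses integration by parts as in \cite{Ste81}. The sampling estimate is Maurey's argument \cite{Pis81}. Controlling adaptivity through stability in total variation comes from adaptive data analysis \cite{BNS16}. What is new here is the use of the Jacobian to show that \emph{unknown} features are captured, with no assumption on their correlations, together with a stability bound strong enough to iterate.

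\subsubsection{Additional Remarks and Future Work}

The perturbations must be real-valued, since later rounds use finer scales of the same randomness. Our proof does not cover trees whose leaves are given random labels in $\{-1,1\}$. We also do not know whether the exponent $\log^{2/3}n$ is optimal, or whether polynomial time is possible at depth $\log n$.

\section{Preliminaries and Definitions}

\subsection{Total Variation Distance}

Applying the same randomized map to two distributions cannot increase their distance. If $|\Phi|\le B$ on both supports, then the two expectations of $\Phi$ differ by at most $2B\,\TV$.

Suppose that processes $Q,Q'$ each generate a sequence of $T$ values, with conditional laws $Q_t(\cdot\mid Z)$ and $Q'_t(\cdot\mid Z)$ given a history $Z$. Coupling them until their first disagreement gives
\begin{equation}\label{eq:hybrid}
\TV(Q,Q')\le\sum_{t=1}^T\E_{Z_{t-1}\sim Q}\ \TV\big(Q_t(\cdot\mid Z_{t-1}),\,Q'_t(\cdot\mid Z_{t-1})\big).
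\end{equation}

\subsection{Uniform Convergence}

Let $\mathrm{clip}(z)=\max(-1,\min(1,z))$. The next fact is the standard pseudo-dimension bound \cite{Hau92}, combined with a union bound.

\begin{fact}\label{fact:uc}
Fix $M$ linear spaces of functions, each of dimension at most $D$, and a distribution on pairs $(x,y)$ with $|y|\le1$. For an absolute constant $C$, draw
\[
N\ge C\alpha^{-2}\big(D\ln(2/\alpha)+\ln(2M/\beta)\big)
\]
examples. With probability at least $1-\beta$, for every $g$ in any of the spaces, the empirical mean of $(\mathrm{clip}(g(x))-y)^2$ is within $\alpha$ of its expectation.
\end{fact}

\subsection{Worst-Case Hardness}

A $k$-junta is a Boolean function of at most $k$ of the $n$ variables. It has a decision tree of depth $k$. The following result concerns distribution-free improper learning from noiseless examples, with error and failure probability $1/10$.

\begin{theorem}[\cite{Var26}]\label{thm:vardi}
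Assume that decisional LWE has no $2^{o(d)}$-time distinguisher with advantage greater than $1/10$, for dimension $d$, modulus $d^2$, Gaussian width $\Theta(\sqrt d)$ and $\Theta(d\log d)$ samples, with constants as in \cite{Var26}. Then $k$-juntas are not learnable in polynomial time for any efficiently computable $k=\omega(\log\log n\,\log\log\log n)$. Moreover, $(\log n)$-juntas are not learnable in time $n^{o(\log n/(\log\log n)^2)}$.
\end{theorem}

\section{The Selection Procedure}\label{sec:select}

Let $H$ be a finite-dimensional real inner product space. Let $G_1,\dots,G_m$ be arbitrary subspaces, with orthogonal projections $P_1,\dots,P_m$. Let $P$ be the orthogonal projection onto $G_1+\dots+G_m$. For $\Lambda\ge1$ and $z\in H$, define
\begin{align*}
\Psi(r)&=\frac12\ln\Big(\frac1m\sum_{u=1}^m e^{\Lambda\|P_ur\|^2}\Big),\\
r(z)&=\operatorname*{arg\,min}_{r\in H}\ \tfrac12\|r-z\|^2+\Psi(r),\\
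\nu_z(u)&\propto e^{\Lambda\|P_ur(z)\|^2}.
\end{align*}
The \emph{selection procedure} outputs $K$ independent samples $u_1,\dots,u_K$ from the probability distribution $\nu_z$.

\begin{lemma}[Selection]\label{lem:select}
Let $\ell\ge1+\ln m$ and $K\ge3\ell\Lambda$. The map $z\mapsto r(z)$ is well defined and smooth. Its Jacobian $J(z)$ is self-adjoint and satisfies $0\preceq J(z)\preceq I$. Furthermore:
\begin{enumerate}
\item[(a)] For all $z$ and $u$, we have $\Lambda\|P_ur(z)\|^2\le\|z\|^2+\ln m$.
\item[(b)] If $\|z\|\le1$, then for every $v\in H$,
\[
\E\ \dist(v,\ G_{u_1}+\dots+G_{u_K})^2\le\ip{v}{J(z)v}.
\]
\item[(c)] For all $z,z'$, we have $\TV(\nu_z^{\otimes K},\nu_{z'}^{\otimes K})\le\sqrt K\,\|P(z-z')\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a point $r$, let $\nu(u)\propto e^{\Lambda\|P_ur\|^2}$ and $\bar P=\E_{u\sim\nu}P_u$. Let $C$ be the covariance operator of the random vector $P_ur$, $u\sim\nu$. Differentiating gives
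\begin{equation}\label{eq:hess}
\nabla\Psi(r)=\Lambda\bar Pr,\qquad M:=\nabla^2\Psi(r)=\Lambda\bar P+2\Lambda^2C\succeq0.
\end{equation}
The objective is therefore strongly convex, and $r(z)$ is the unique solution of $r+\nabla\Psi(r)=z$. By the inverse function theorem, $r(z)$ is smooth and $J=(I+M)^{-1}$. From now on these quantities are evaluated at $r=r(z)$.

\medskip\noindent\emph{Part (a).} Comparing the objective at $r$ and at $0$ gives $\Psi(r)\le\|z\|^2/2$. Keeping one term of the sum gives $2\Psi(r)\ge\Lambda\|P_ur\|^2-\ln m$.

\medskip\noindent\emph{Part (b).} For any $w\in H$, part (a) implies
\[
\ip{w}{Cw}\le\E_\nu\ip{P_ur}{w}^2\le\E_\nu\,\|P_ur\|^2\|P_uw\|^2\le\frac{\ell}{\Lambda}\ip{w}{\bar Pw}.
\]
Hence $M\preceq(1+2\ell)\Lambda\bar P\preceq K\bar P$, and so $(I+K\bar P)^{-1}\preceq J$.

Put $e=(I+K\bar P)^{-1}v$ and $w=\sum_{i=1}^KP_{u_i}e$. The vector $w$ lies in the sum of the selected spaces. Its mean is $K\bar Pe=v-e$. By independence,
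\[
\E\|w-\E w\|^2\le K\,\E_\nu\|P_ue\|^2=K\ip{e}{\bar Pe}.
\]
Therefore
\[
\E\|v-w\|^2\le\|e\|^2+K\ip{e}{\bar Pe}=\ip{v}{(I+K\bar P)^{-1}v}\le\ip{v}{Jv}.
\]

\medskip\noindent\emph{Part (c).} Let $\partial$ denote the derivative with respect to $z$ in a direction $d$. Then
\[
\partial\ln\nu_z(u)=2\Lambda\ip{P_ur-\bar Pr}{Jd}.
\]
Under $\nu_z$ this has mean zero. By \eqref{eq:hess}, its variance is
\[
4\Lambda^2\ip{Jd}{CJd}\le2\ip{Jd}{MJd}\le\tfrac12\|d\|^2,
\]
since every eigenvalue of $JMJ$ has the form $\lambda/(1+\lambda)^2\le1/4$. Variances add over independent samples. By Cauchy--Schwarz,
\[
\sum_{\mathbf u\in[m]^K}\big|\partial\nu_z^{\otimes K}(\mathbf u)\big|
=\E\,\big|\partial\ln\nu_z^{\otimes K}(\mathbf u)\big|\le\sqrt{K/2}\,\|d\|.
\]
This holds at every $z\in H$. Since $\Psi(r)=\Psi(Pr)$, the minimization separates over the range and kernel of $P$, so $\nu_z=\nu_{Pz}$. Integrating along the segment from $Pz$ to $Pz'$ proves (c).
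\end{proof}

\section{Main Theorem}\label{sec:main}

\subsection{The Algorithm}

Set
\[
\ell=1+\lceil\ln m\rceil,\qquad
\delta=\Big\lceil\frac{64s^2T}{\varepsilon^2\eta}\Big\rceil^{-1},\qquad
L_t=L\Big(\frac{8\ell}{\delta}\Big)^t\quad(0\le t\le T).
\]
For $1\le t\le T$, define the integers
\[
\Lambda_t=16\ell L_{t-1}^2/\delta^2,\qquad K_t=3\ell\Lambda_t,
\]
and let $D=K_1\cdots K_T$. Since $\sqrt{K_t}\le7\ell L_{t-1}/\delta$, we have
\begin{equation}\label{eq:params}
L_{t-1}+\sqrt{K_t}\le L_t,\qquad 4L_{t-1}\sqrt{\ell/\Lambda_t}=\delta .
\end{equation}
For a sufficiently large absolute constant $C_0$, let
\[
N=\big\lceil C_0\,s^4T^2L_T^2\,mD/(\varepsilon^3\eta^2)\big\rceil .
\]

The algorithm proceeds as follows.
\begin{enumerate}
\item Draw examples $(x_1,y_1),\dots,(x_N,y_N)$. Let $H=\R^N$, with $\ip{a}{b}=\frac1N\sum_ia_ib_i$. Identify a function with its vector of values on $X=(x_1,\dots,x_N)$.
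\item Set $\cF_0=\{1\}$. Write $W_t\subseteq H$ for the span of $\cF_t$.
\item For $t=1,\dots,T$, run the selection procedure on $z=y$, with parameters $\Lambda_t,K_t$ and spaces $G_u=uW_{t-1}$ for $u\in\cU$. Products are pointwise. Let $U_t$ be the selected tuple, and set
\[
\cF_t=\{u\phi:\ u\in U_t,\ \phi\in\cF_{t-1}\}.
\]
\item Find a linear combination $\hat h$ of $\cF_T$ minimizing $\|\hat h-y\|$. Output $h=\mathrm{clip}(\hat h)$.
\end{enumerate}
Note that $W_t=\sum_{u\in U_t}G_u$ and $|\cF_t|\le D$. Given $X$, the \emph{transcript} $Z_t=(U_1,\dots,U_t)$ determines $W_t$. Norms and distances without a subscript are taken in $H$.

\subsection{The Ideal Run}

We first analyze the \emph{ideal run}, in which Step 3 uses $z=f$ in place of $z=y$. Fix $X$. Because $\rho$ does not depend on $f$, the conditional law of $f$ is still $\mu$. Expectations in this subsection are over $f$ and the selections.

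The first lemma says that the target remains spread alongside the transcript.

\begin{lemma}\label{lem:fresh}
Suppose that $|v|\le1$ and $\mu$ is $L$-spread along $v$. In the ideal run, for all $0\le t\le T$ and $\gamma>0$,
\[
\TV\big((f+\gamma v,\,Z_t),\ (f,\,Z_t)\big)\le L_t\gamma .
\]
In both pairs, $Z_t$ is generated from $f$.
\end{lemma}

\begin{proof}
For any real function $g$, let $Q_g$ be the law of $Z_t$ when Step 3 uses $z=g$. Lemma~\ref{lem:select}(c) and \eqref{eq:hybrid} give
\[
\TV(Q_g,Q_{g+\gamma v})\le\gamma\sum_{j\le t}\sqrt{K_j}.
\]
Consider the three pairs
\[
(f+\gamma v,\ Z\sim Q_f),\qquad(f+\gamma v,\ Z\sim Q_{f+\gamma v}),\qquad(f,\ Z\sim Q_f).
\]
The first two are within $\gamma\sum_{j\le t}\sqrt{K_j}$ of each other. The last two are the images of $f+\gamma v$ and $f$ under the same randomized map, so they are within $L\gamma$. Finally, $L+\sum_{j\le t}\sqrt{K_j}\le L_t$ by \eqref{eq:params}.
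\end{proof}

\begin{lemma}\label{lem:step}
Let $v=uv'$, where $u\in\cU$ and $|v'|\le1$. Suppose that $\mu$ is $L$-spread along $v$. In the ideal run, for $1\le t\le T$,
\[
\E\,\dist(v,W_t)^2\le\E\,\dist(v',W_{t-1})^2+\delta .
\]
\end{lemma}

\begin{proof}
Write $Z=Z_{t-1}$. It determines the spaces of round $t$, and hence the residual map $r_Z$ and its Jacobian $J_Z$. Let $w$ be the orthogonal projection of $v'$ onto $W_{t-1}$, and put $a_Z=uw$. Since $|u|\le1$,
\[
a_Z\in G_u,\qquad\|a_Z\|\le1,\qquad\|v-a_Z\|\le\dist(v',W_{t-1}).
\]
Abbreviate $a=a_Z$ and $J=J_Z(f)$. As $0\preceq J\preceq I$,
\begin{align*}
\ip{v}{Jv}&=\ip{v-a}{J(v-a)}+2\ip{a}{Jv}-\ip{a}{Ja}\\
&\le\|v-a\|^2+2\ip{a}{Jv}.
\end{align*}
Apply Lemma~\ref{lem:select}(b) conditionally on $(f,Z)$, using $\|f\|\le1$. This gives
\begin{equation}\label{eq:step}
\E\,\dist(v,W_t)^2\le\E\,\dist(v',W_{t-1})^2+2\,\E\ip{a}{Jv}.
\end{equation}

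To bound the last term, define $\Phi(g,Z)=\ip{r_Z(g)}{a_Z}$. Since $a_Z\in G_u$, Lemma~\ref{lem:select}(a) shows that whenever $\|g\|\le1+\gamma$,
\[
|\Phi(g,Z)|\le B_\gamma:=\sqrt{\big((1+\gamma)^2+\ln m\big)/\Lambda_t}.
\]
By Lemma~\ref{lem:fresh},
\[
\E\ \frac{\Phi(f+\gamma v,Z)-\Phi(f,Z)}{\gamma}\le2B_\gamma L_{t-1}.
\]
The quotient has absolute value at most $1$, because $r_Z$ is $1$-Lipschitz. It tends to $\ip{a}{Jv}$ as $\gamma\to0$. Dominated convergence and \eqref{eq:params} give
\[
\E\ip{a}{Jv}\le2L_{t-1}\sqrt{\ell/\Lambda_t}=\delta/2 .
\]
Substituting into \eqref{eq:step} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The ideal run captures the features.} We have $\dist(1,W_0)=0$. Applying Lemma~\ref{lem:step} to the successive prefixes of $v_j$ gives $\E\,\dist(v_j,W_T)^2\le T\delta$. By Markov's inequality, the ideal run satisfies
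\begin{equation}\label{eq:good}
\sum_{j=1}^s\dist(v_j,W_T)^2\le\frac{4sT\delta}{\eta}\le\frac{\varepsilon^2}{16s}
\end{equation}
except with probability $\eta/4$. This event depends only on $(X,Z_T)$.

\paragraph{The real run is close to the ideal run.} Fix $X$ and $f$. Apply \eqref{eq:hybrid} with the ideal run as $Q$, and then Lemma~\ref{lem:select}(c). For each $y$, the distance between the two transcript laws is at most
\[
\sum_{t=1}^T\sqrt{K_t}\ \E_{Z_{t-1}}\big\|P^{(t)}(y-f)\big\|,
\]
where $Z_{t-1}$ is the ideal transcript and $P^{(t)}$ projects onto $\sum_{u\in\cU}uW_{t-1}$. This projection has rank at most $mD$, and it is independent of $y$ given $X$ and $f$. The coordinates of $y-f$ are independent, with mean zero and variance at most $1$. Hence
\[
\E_y\|P^{(t)}(y-f)\|^2\le mD/N .
\]
Averaging over $y$, $f$ and $X$, the laws of $(X,Z_T)$ in the two runs are within $TL_T\sqrt{mD/N}\le\eta/4$. So the real run satisfies \eqref{eq:good} except with probability $\eta/2$.

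\paragraph{Regression.} Let $g=\sum_jc_jv_j$ attain the minimum in the theorem. It depends on $f$ but not on the examples. If \eqref{eq:good} holds, Cauchy--Schwarz gives
\[
\dist(g,W_T)\le\sum_j\dist(v_j,W_T)\le\varepsilon/4 .
\]
Clipping does not increase the empirical loss, and $0\in W_T$. Thus $\|h-y\|\le\min\{1,\|g-y\|+\varepsilon/4\}$, which implies
\begin{equation}\label{eq:emp}
\|h-y\|^2\le\|g-y\|^2+\varepsilon/2 .
\end{equation}

There are at most $m^{TD}$ transcripts, and each specifies a space of functions of dimension at most $D$. Condition on $f$. Apply Fact~\ref{fact:uc} to these spaces, and Hoeffding's inequality to $(g(x)-y)^2\in[0,(s+1)^2]$. By the choice of $N$, both empirical losses in \eqref{eq:emp} are within $\varepsilon/4$ of their expectations, except with probability $\eta/4$. Since $\E[y\mid x]=f(x)$, we conclude that
\[
\|h-f\|_\rho^2-\|g-f\|_\rho^2=\E(h(x)-y)^2-\E(g(x)-y)^2\le\varepsilon .
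\]

\paragraph{Running time.} The spaces $G_u$ are spanned by vectors with entries in $\{-1,0,1\}$. Their projections, and the final regression, are computed exactly by rational linear algebra.

Since $\Psi\ge0$ and $\|y\|=1$, the minimizer $r(y)$ has norm at most $2$. On the ball of radius $3$, the objective is $1$-strongly convex and its Hessian has norm $O(\Lambda_t^2)$, by \eqref{eq:hess}. Projected gradient descent therefore finds $r(y)$ within distance $\zeta$ in time $\poly(N,m,\Lambda_t,\log(1/\zeta))$. Such an error changes each exponent defining $\nu_y$ by $O(\Lambda_t\zeta)$. Take $\zeta$ to be a small constant times $\eta/(TK_T\Lambda_T)$, and sample to comparable accuracy. The transcript law then changes by at most $\eta/4$, which brings the total failure probability to $\eta$.

Since $D\le L_T^{2T}$, the running time is $\poly(n,m)\,(\ell sLT/(\varepsilon\eta))^{O(T^2)}$. For every positive integer $p$,
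\[
\ell^p\le p!\,e^\ell\le e^2m\,p^p .
\]
Taking $p=O(T^2)$ removes $\ell$ and gives the stated bound. The hypothesis can be evaluated within the same bound. \qed

\section{Learning on Natural Target Distributions}\label{sec:apps}

\subsection{Trees and Forests}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Let $b=\lceil k/T\rceil$. Let $\cU$ consist of all conjunctions of at most $b$ literals, including the constant $1$. Then $m\le(2n+1)^b$.

Split the path to a leaf $a$ into $T$ consecutive blocks of at most $b$ literals, padding with empty blocks. This writes $\mathbf 1_a=u_1\cdots u_T$. Each prefix $v=u_1\cdots u_t$ is the indicator of a node, so it is the sum of the indicators of the leaves below that node. Thus $f+\gamma v$ is obtained by adding $\gamma$ to at most $s$ of the independent values $\theta_{a'}$. Each such shift changes the law of one value by at most $\gamma/\sigma$.

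Every leaf indicator is therefore $(T,\lceil s/\sigma\rceil)$-accessible, and Theorem~\ref{thm:main} applies. For item 1, take $T=\lceil k^{1/3}\rceil$. For item 2, take $T=k$.
\end{proof}

\subsection{Boolean Trees with Leaf Noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We may assume that $n$ is large, so $\sigma\le1/4$. A leaf with label $g_a$ and noise rate $p_a$ has value $g_a(1-2p_a)$. This is uniform on an interval of length $2\sigma$, so Theorem~\ref{thm:trees} applies with $\mathrm{opt}_\rho(f)=0$. Since $g(x)f(x)\ge1/2$ everywhere,
\[
\Pr_{x\sim\rho}[\mathrm{sign}(h(x))\ne g(x)]\le4\|h-f\|_\rho^2 .
\]
Taking $T=k$ proves item 1. For item 2, the running time is $n^{O(\lceil k/T\rceil+qT^2)}$, and we take $T=\lceil(k/q)^{1/3}\rceil$.

The first hardness statement is Theorem~\ref{thm:vardi}. For the second, a learner running in time $n^{o(q)}$ sees a flipped label with probability at most $n^{o(q)-q}\le1/20$. On noiseless examples it therefore succeeds with probability at least $9/10$, for every tree and every $\rho$. Theorem~\ref{thm:vardi} now excludes the stated running time.
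\end{proof}

\subsection{Staircase Polynomials}

Write $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$. Call a family $\cS$ of subsets of $[n]$ a \emph{staircase} if every nonempty $S\in\cS$ has an element $i$ with $S\setminus\{i\}\in\cS$. Polynomials with such supports were studied over the uniform distribution in \cite{ABB21}.

\begin{corollary}
Let $\cS$ be an unknown staircase of $s$ sets, each of size at most $k$. Let $f=\sum_{S\in\cS}\theta_S\chi_S$, where the coefficients are independent and uniform on subintervals of $[-1,1]$ of length at least $\sigma$, and $|f|\le1$ always. Over every distribution, $f$ can be learned to squared error $\varepsilon$, with probability $1-\eta$, in time $\poly(n)\,(ks/(\sigma\varepsilon\eta))^{O(k^2)}$.
\end{corollary}

\begin{proof}
Use the dictionary $\{1,\chi_{\{1\}},\dots,\chi_{\{n\}}\}$. Each $S\in\cS$ can be built one element at a time within $\cS$. The target is $(1/\sigma)$-spread along every $\chi_{S'}$ with $S'\in\cS$. After padding with the constant $1$, each $\chi_S$ is therefore $(k,\lceil1/\sigma\rceil)$-accessible. Apply Theorem~\ref{thm:main}.
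\end{proof}

\section{Hardness When the Distribution Depends on the Target}\label{sec:hard}

A statistical query of tolerance $\tau$ specifies a function $\phi(x,y)\in[-1,1]$ and receives its expectation within $\pm\tau$. We show that an adversary who sees the perturbation can cancel its effect. The last step of the proof is the usual orthogonality argument \cite{BFJ94}.

\begin{theorem}\label{thm:sq}
Let $3\le k\le\sqrt{n/2}$ and $\sigma\le2^{-k/2}/4$. There are $R\ge(n/(2k))^{k/2}$ $\sigma$-smoothed trees of depth $k$, and a distribution $\rho_f$ for each of their outcomes $f$, with the following property. Choose one of the trees uniformly and draw $f$. Against a suitable oracle, any learner making $Q$ statistical queries of tolerance $\tau$ achieves $\|h-f\|_{\rho_f}^2\le1/100$ with probability at most $(9Q/\tau^2+8100)/R$.
\end{theorem}

\begin{proof}
Norms and inner products without a subscript now refer to the uniform distribution. Put $d=\lfloor(k-1)/2\rfloor$, and choose a prime $q$ with $n/(2k)<q\le n/k$. The graphs of the polynomials of degree at most $d$ over $\mathbb F_q$, on $k$ fixed points, give $R=q^{d+1}$ subsets $S\subseteq[n]$ of size $k$. Any two share at most $d$ elements.

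For each $S$, take the complete tree on $S$ with leaf intervals $[\chi_S/2,\ \chi_S/2+\sigma]$. Fix an outcome $f=\chi_S/2+\xi$ for each $S$, so that $|\xi|\le\sigma$. Let $\Pi$ project functions of $x_S$ onto Fourier degree at most $d$. The map $p\mapsto\Pi(\chi_S\xi p)$ has norm at most $\sigma\le1/4$. Hence there is a polynomial $p$ of degree at most $d$ with
\[
\tfrac12p+\Pi(\chi_S\xi p)=-\Pi\xi,\qquad\|p\|\le4\sigma .
\]
In particular, $|p|\le2^{k/2}\|p\|\le1$. Every monomial of $\chi_Sp$ has degree at least $k-d>d$. So $w=1+\chi_Sp$ is a probability density, and we let $\rho_f$ be its distribution. The choice of $p$ gives
\[
\Pi(wf)=\Pi\big(\tfrac12\chi_S+\xi+\tfrac12p+\chi_S\xi p\big)=0 .
\]

Relative to uniform $(x,y)$, the labelled examples have density $w(1+yf)=1+\Delta_S$, where $\Delta_S=\chi_Sp+ywf$ and $|\Delta_S|\le3$. Each monomial of $\Delta_S$ contains more than $d$ input variables, all from $S$. The functions $\Delta_S$ are therefore pairwise orthogonal. By Bessel's inequality, $\sum_S\ip{\phi}{\Delta_S}^2\le9$ for every query $\phi$.

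Let the oracle return the expectation under uniform $(x,y)$ whenever that answer is legal. Fix the learner's coins and follow the run that receives only these answers. They are legal for all but $9Q/\tau^2$ of the sets $S$. Let $h$ be the output of this run, clipped to $[-1,1]$. If $\|h-f\|_{\rho_f}\le1/10$, then since $|f|\ge1/4$,
\[
\ip{yh}{\Delta_S}=\E_{\rho_f}[fh]\ge\|f\|_{\rho_f}\big(\|f\|_{\rho_f}-\tfrac1{10}\big)>\tfrac1{30}.
\]
This holds for at most $8100$ sets $S$. Averaging over the coins and the outcomes proves the theorem.
\end{proof}

\end{document}
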